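\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\IA}{\widehat{I}^{MLMC}_A}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{notations}{Notation}

\title{Multilevel Monte-Carlo for the worst of several stress tests:\\
a short proof of the optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alfonsi, Cherchali and Infante Acevedo have shown that the antithetic multilevel Monte-Carlo
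method computes the expected maximum of several conditional expectations with
accuracy~$\varepsilon$ at cost $O(\varepsilon^{-2})$. We give a short and self-contained proof of
this theorem. We subtract from the empirical maximum the empirical mean of the coordinate that
attains the true maximum. The bias and the level variances are then bounded by the first two
moments of one nonnegative remainder, and a single pointwise inequality controls both. The
argument uses no smoothing, no induction on the number of coordinates and no threshold, and it
works under weaker assumptions. Last, we settle an ambiguity in the moment condition of the
original statement, by showing on an example that its narrowest reading is not sufficient.
\end{abstract}

\section{Introduction}

Under Solvency~II, a European insurer has to hold own funds that cover its Solvency Capital
Requirement (SCR). With the standard formula, this amount is obtained by revaluing the balance
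sheet after prescribed shocks, and the interest rate module retains the largest of the resulting
losses. At a future date, each loss is a conditional expectation given the history of the market.
Forecasting the capital therefore leads to the expectation of a maximum of conditional
expectations, as does any comparison of several stress tests.

To formalize this, let $X$ be a random variable with values in a measurable space
$(G,\mathcal{G})$, which stands for the market history. Let $Y=(Y^1,\dots,Y^P)$, $P\ge 2$, be the
vector of the losses, and $\phi:G\to\R$ a measurable weight. We suppose throughout that
\begin{itemize}
\item[(A.1)] $\E[|Y|^2]<\infty$,
\item[(A.2)] $\E[\phi^2(X)]<\infty$,
\end{itemize}
and we want to compute
\begin{equation}\label{def_I}
I=\E\left[\max\left\{\E[Y^1|X],\dots,\E[Y^P|X]\right\}\phi(X)\right].
\end{equation}

The nested Monte-Carlo method, see Gordy and Juneja~\cite{GoJu}, replaces the conditional
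expectations by empirical means. The multilevel Monte-Carlo method (MLMC) of Giles~\cite{Giles1}
lowers its cost by combining several inner sample sizes, and the antithetic version used here comes
from Haji-Ali~\cite{Haji}, Bujok et al.~\cite{BuHaRe} and Giles~\cite{Giles}. For the
problem~\eqref{def_I}, Giles and Goda~\cite{GiGo} have obtained the cost $O(\varepsilon^{-2})$ when
$Y$ has moments of all orders, under geometric conditions near the set of ties. They split the
probability space with a threshold that depends on the level, and conclude by the inequalities of
Markov and H\"older. Hironaka et al.~\cite{HGGT} follow the same route for the value of sample
information. Nonsmooth functions of a single conditional expectation are treated by Bourgey et
al.~\cite{BDMGZ}, Zhou et al.~\cite{MUSE} and Haji-Ali and Spence~\cite{HaSp}.

Alfonsi, Cherchali and Infante Acevedo~\cite[Theorem~4]{ACI} have reached the cost
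$O(\varepsilon^{-2})$ for~\eqref{def_I} under integrability conditions indexed by a parameter
$\eta\in(0,1]$. Their proof has two separate parts. The bias is estimated by smoothing the positive
part, passing to the limit in a Taylor expansion, and arguing by induction on~$P$. The variance is
estimated by a second induction and a discussion of the signs of the two half-sample estimators.

This note makes two contributions. The first and main one is a proof of that theorem in which both
parts are replaced by one elementary inequality, Lemma~\ref{lem_key}. Our assumptions follow from
those of~\cite{ACI}, do not depend on the order of the coordinates, and allow ties below the
maximum. The tuning of the estimator is unchanged. The second contribution concerns the moment
condition of~\cite[Theorem~4]{ACI}, which is printed without a coordinate index. We prove the
theorem as soon as this condition covers the coordinates that are being compared, and we show that
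it is false if the condition covers only the last of them.

The ingredients have precedents. Removing a linear term that cancels in the antithetic difference is
the usual argument for smooth functions~\cite[Section~9.1]{Giles}. Giles and Goda~\cite{GiGo} work
with the true maximizer and use that the antithetic difference vanishes when all the empirical
maximizers agree with it. A comparison with the true maximizer also serves to bound the bias of the
dual method for American options in Belomestny et al.~\cite{BSD}. Bounding the indicator of a sign
change by a power of the ratio between the error and the gap is the idea
behind~\cite[Lemma~8]{ACI}. What we add is to apply this last idea directly to the remainder of the
whole maximum, which handles all the coordinates, the bias and the variance at once.

Subsection~\ref{Sub_nested} proves the key inequality and deals with the nested estimator, and
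Subsection~\ref{Sub_MLMC} proves the complexity theorem. Subsection~\ref{Sub_comp} derives the
statements of~\cite{ACI} and the rates of~\cite{GiGo}. Appendix~\ref{App} contains a classical
moment bound and the computations for the counterexample.

\section{Analysis of the Monte-Carlo estimators of~$I$}

\subsection{The nested estimator}\label{Sub_nested}

\begin{notations}
Let $p\in\{1,\dots,P\}$ and $K\in\N^*$. We fix $\eta\in(0,1]$.
\begin{itemize}
\item We write $E^p_X=\E[Y^p|X]$, $M_X=\max_p E^p_X$ and
$$\sigma_p^2(X)=\V(Y^p|X),\qquad D^p_{2+\eta}(X)=\E\big[|Y^p-E^p_X|^{2+\eta}\big|X\big],\qquad
\delta_p(X)=\Big|E^p_X-\max_{q\ne p}E^q_X\Big|.$$
\item Given $X$, let $Y_1,Y_2,\dots$ be independent with the conditional law of~$Y$. We put
$\hE^p_K=\frac1K\sum_{k=1}^KY^p_k$ and $\hM_K=\max_p\hE^p_K$.
\item A prime indicates that $Y_1,\dots,Y_K$ are replaced by $Y_{K+1},\dots,Y_{2K}$.
\end{itemize}
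\end{notations}

In this subsection and the next one, we assume in addition that
\begin{itemize}
\item[(A.3)] almost surely, there is only one index $p^*=p^*(X)$ such that $E^{p^*}_X=M_X$.
\end{itemize}
Equivalently, all the gaps $\delta_p(X)$ are almost surely positive. Our estimates involve the
following constants, which belong to $[0,+\infty]$ (with the convention $0\times\infty=0$):
\begin{align*}
V&=\V(M_X\phi(X)), &
\Sigma^2&=\sum_{p=1}^P\E[\sigma_p^2(X)\phi^2(X)],\\
A&=\sum_{p=1}^P\E\left[\frac{\sigma_p^{1+\eta}(X)}{\delta_p^\eta(X)}|\phi(X)|\right], &
B&=\sum_{p=1}^P\E\left[\frac{D^p_{2+\eta}(X)}{\delta_p^\eta(X)}\phi^2(X)\right].
\end{align*}
The nested estimator $\widehat{I}_{J,K}$ is the average of $J$ independent copies of
$\hM_K\phi(X)$. The mean-square error of an estimator $\widehat{I}$ is
$\MSE(\widehat{I})=\E[(\widehat{I}-I)^2]=(\E[\widehat{I}]-I)^2+\V(\widehat{I})$.

\begin{theorem}\label{thm_nested}
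Under (A.1)--(A.3), we have for all $J,K\in\N^*$
\begin{equation}\label{BV}
\left|\E[\hM_K\phi(X)]-I\right|\le\frac{2^\eta A}{K^{\frac{1+\eta}2}},\qquad
\E\left[(\hM_K-M_X)^2\phi^2(X)\right]\le\frac{\Sigma^2}K,
\end{equation}
and $\MSE(\widehat{I}_{J,K})\le\frac{4^\eta A^2}{K^{1+\eta}}+\frac{2V}J+\frac{2\Sigma^2}{JK}$.
\end{theorem}

When the constants are finite, an accuracy~$\varepsilon$ is thus obtained with $K$ of order
$\varepsilon^{-2/(1+\eta)}$ and $J$ of order $\varepsilon^{-2}$. Both this theorem and the next one
rest on the remainder
$$R_K=\hM_K-\hE^{p^*}_K\ge0.$$

\begin{lemma}\label{lem_key}
Let $e_p=\hE^p_K-E^p_X$. For $s\in\{1,2\}$, we have almost surely
$$R_K^s\le2^{s+\eta-1}\sum_{p=1}^P\frac{|e_p|^{s+\eta}}{\delta_p^\eta(X)}.$$
\end{lemma}

\begin{proof}
Let $q$ be such that $\hE^q_K=\hM_K$. If $q=p^*$, then $R_K=0$. Otherwise,
$d=E^{p^*}_X-E^q_X$ is positive and $R_K+d=e_q-e_{p^*}$. Therefore
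$$R_K^s\,d^\eta\le(e_q-e_{p^*})^{s+\eta}
\le2^{s+\eta-1}\left(|e_q|^{s+\eta}+|e_{p^*}|^{s+\eta}\right).$$
We divide by $d^\eta$ and use that $d=\delta_q(X)\ge\delta_{p^*}(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_nested}]
Since $p^*$ is a function of~$X$, we have $\E[\hE^{p^*}_K|X]=M_X$, and thus
$\E[\hM_K\phi(X)]-I=\E[R_K\phi(X)]$. The first bound follows from Lemma~\ref{lem_key} with $s=1$ and
Jensen's inequality $\E[|e_p|^{1+\eta}|X]\le(\sigma_p^2(X)/K)^{\frac{1+\eta}2}$. The second one
follows from $(\hM_K-M_X)^2\le\sum_pe_p^2$. It implies
\begin{equation}\label{var0}
\V(\hM_K\phi(X))\le2V+2\Sigma^2/K,
\end{equation}
which gives the bound on the MSE.
\end{proof}

\subsection{The antithetic multilevel estimator}\label{Sub_MLMC}

We fix $K_0\in\N^*$ and set $K_l=K_02^l$,
$$\Delta_0=\hM_{K_0}\quad\text{and}\quad
\Delta_l=\hM_{K_l}-\frac{\hM_{K_{l-1}}+\hM'_{K_{l-1}}}2\ \text{ for }l\ge1.$$
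For $L,J_0,\dots,J_L\in\N^*$, the antithetic MLMC estimator is
$$\IA=\sum_{l=0}^L\frac1{J_l}\sum_{j=1}^{J_l}\Delta_{l,j}\,\phi(X_{l,j}),$$
where the pairs $(X_{l,j},\Delta_{l,j})$ are independent and distributed as $(X,\Delta_l)$. Its
computational cost is $\sum_{l=0}^LJ_lK_l$.

\begin{theorem}\label{thm_MLMC}
Assume (A.1)--(A.3) and that $V$, $\Sigma^2$, $A$ and $B$ are finite. For $\varepsilon\in(0,1)$, let
\begin{equation}\label{tuning}
L=\left\lceil\frac2{1+\eta}\log_2\frac1\varepsilon\right\rceil,\qquad
J_0=2^{\lceil2\log_2(1/\varepsilon)\rceil},\qquad
J_l=\left\lceil J_02^{-(1+\frac\eta4)l}\right\rceil,\quad1\le l\le L.
\end{equation}
Then $\MSE(\IA)=O(\varepsilon^2)$ and the computational cost is $O(\varepsilon^{-2})$.
\end{theorem}

\begin{proof}
Let $l\ge1$ and $n=K_{l-1}$. Since $\hE^p_{2n}=(\hE^p_n+\hE^{p,\prime}_n)/2$ for every~$p$, we have
$$\frac{\hE^{p^*}_n+\hE^{p^*,\prime}_n}2\le\hM_{2n}\le\frac{\hM_n+\hM'_n}2,
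\qquad\text{and thus}\qquad|\Delta_l|\le\frac{R_n+R'_n}2.$$
Given $X$, the variables $R_n$ and $R'_n$ have the same law. We apply Lemma~\ref{lem_key} with $s=2$,
and then the classical bound $\E[|\hE^p_n-E^p_X|^{2+\eta}|X]\le6D^p_{2+\eta}(X)/n^{1+\eta/2}$
(Lemma~\ref{lem_moment}, used conditionally on~$X$). This yields
\begin{equation}\label{varl}
\V(\Delta_l\phi(X))\le\E[R_n^2\phi^2(X)]\le\frac{24B}{K_{l-1}^{1+\eta/2}}.
\end{equation}

It remains to sum over the levels. The expectations telescope, so that
$\E[\IA]=\E[\hM_{K_L}\phi(X)]$. By~\eqref{tuning}, we have $K_L^{1+\eta}\ge\varepsilon^{-2}$,
$J_0\ge\varepsilon^{-2}$ and $J_lK_{l-1}^{1+\eta/2}\ge\varepsilon^{-2}2^{\eta l/4}/3$. With
$\kappa=\sum_{l\ge0}2^{-\eta l/4}<\infty$, we deduce from~\eqref{BV}, \eqref{var0}
and~\eqref{varl} that
$$\MSE(\IA)\le\frac{4A^2}{K_L^{1+\eta}}+\frac{2V+2\Sigma^2}{J_0}
+\sum_{l=1}^L\frac{24B}{J_lK_{l-1}^{1+\eta/2}}
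\le\left(4A^2+2V+2\Sigma^2+72\kappa B\right)\varepsilon^2.$$
Finally, $J_0$ and $2^L$ are both at most $2\varepsilon^{-2}$, and so
$$\sum_{l=0}^LJ_lK_l\le K_0\sum_{l=0}^L\left(J_02^{-\eta l/4}+2^l\right)
\le(2\kappa+4)K_0\,\varepsilon^{-2}.\qedhere$$
\end{proof}

\subsection{Comparison with the earlier assumptions}\label{Sub_comp}

For $r\in\{2,\dots,P\}$, let $H_r=|E^r_X-\max_{p<r}E^p_X|$. Theorem~4 of~\cite{ACI} has the same
estimator, the same tuning~\eqref{tuning} and the same conclusion as Theorem~\ref{thm_MLMC}. Besides
(A.1) and (A.2), its assumptions are the following, where (a) and (b) are those
of~\cite[Theorem~1]{ACI}:
\begin{itemize}
\item[(a)] $H_r>0$ almost surely, for $r=2,\dots,P$;
\item[(b)] $V$, $\Sigma^2$ and
$C=2^\eta\,\E\big[|\phi(X)|\sum_{p=1}^P\sigma_p^{1+\eta}(X)\sum_{r=2}^PH_r^{-\eta}\big]$ are finite;
\item[(c)] $\E\big[D_{2+\eta}(X)H_r^{-\eta}\phi^2(X)\big]<\infty$, for $r=2,\dots,P$.
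\end{itemize}
In that statement, $D_{2+\eta}(X)$ carries no coordinate index, although only the
$D^p_{2+\eta}(X)$ are defined. Its role in the proof is to control the sampling error on
$E^r_X-\max_{p<r}E^p_X$, which involves $Y^1,\dots,Y^r$. We therefore understand (c) as
\begin{equation}\label{cond_c}
\E\big[D^p_{2+\eta}(X)H_r^{-\eta}\phi^2(X)\big]<\infty,\qquad2\le r\le P,\quad1\le p\le r.
\end{equation}
If $D_{2+\eta}(X)$ is instead read as the sum or the maximum of all the $D^p_{2+\eta}(X)$, or as
the centered conditional moment of the vector~$Y$, then (c) implies~\eqref{cond_c}. These readings
are thus covered as well.

\begin{proposition}\label{prop_comp}
Condition (a) implies (A.3) and $2^\eta A\le C$. Together with~\eqref{cond_c}, it implies
$B<\infty$. Hence Theorem~\ref{thm_nested} gives the bounds of~\cite[Theorem~1]{ACI} with the same
constants, and Theorem~\ref{thm_MLMC} gives~\cite[Theorem~4]{ACI}.
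\end{proposition}

\begin{proof}
Fix $p$, let $q$ maximize $E^q_X$ over $q\ne p$, and set $r=\max(p,q)$. The interval with endpoints
$E^p_X$ and $E^q_X$ has length $\delta_p(X)$ and contains $E^r_X$. It also contains
$\max_{i<r}E^i_X$, because
$$E^{\min(p,q)}_X\le\max_{i<r}E^i_X\le M_X=\max(E^p_X,E^q_X).$$
Thus $\delta_p(X)\ge H_r>0$, and $\delta_p^{-\eta}(X)\le\sum_{r=\max(p,2)}^PH_r^{-\eta}$. We insert
this bound in the definitions of $A$ and~$B$.
\end{proof}

A last possible reading of (c) keeps only $p=r$ in~\eqref{cond_c}, and this is how the condition is
written in~\cite[Proposition~12]{ACI}. It requires no moment of $Y^1$ beyond the second. Haji-Ali and
Spence~\cite[Section~2.1]{HaSp} point out that the antithetic gain relies on higher moments. The next
result, proved in Appendix~\ref{App_example}, shows that the theorem is indeed false under this
reading.

\begin{proposition}\label{prop_example}
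Let $P=2$, $\phi\equiv1$ and $X$ be constant. Let $Y^1=\xi-\E[\xi]-1$ and $Y^2=0$, where
$\Pb(\xi>t)=t^{-2}(1+\log t)^{-2}$ for $t\ge1$. Then (A.1), (A.2), (a) and (b) hold, and
$D^2_{2+\eta}(X)=0$. However, for each $K_0$ there is $c>0$ such that, for $L$ large enough and all
$J_0,\dots,J_L$,
$$\MSE(\IA)\times\sum_{l=0}^LJ_lK_l\ge c\,(\log L)^2.$$
Since $L\to\infty$ in~\eqref{tuning} as $\varepsilon\to0$, the MSE cannot be $O(\varepsilon^2)$ with a
cost $O(\varepsilon^{-2})$.
\end{proposition}

\begin{remark}
Our estimates also contain the rates of Giles and Goda~\cite[Theorem~3]{GiGo}, where $\phi\equiv1$.
Their Assumptions~1--3 imply that $Y$ has moments of all orders and that
$\Pb(\min_p\delta_p(X)\le t)=O(t)$ as $t\to0$. For $\eta<1$, we then have
$\delta_p^{-\eta}(X)\in L^a$ for $1<a<1/\eta$, so that $A$ and $B$ are finite by H\"older's
inequality. By~\eqref{BV} and~\eqref{varl}, we get $\E[\Delta_l]=O(2^{-(1+\eta)l/2})$ and
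$\V(\Delta_l)=O(2^{-(1+\eta/2)l})$ for every $\eta<1$.
\end{remark}

\appendix

\section{Technical proofs for Theorem~\ref{thm_MLMC} and Proposition~\ref{prop_example}}\label{App}

\subsection{A preliminary result}

Up to the value of the constant, the next lemma is a well-known consequence of the
Marcinkiewicz--Zygmund or Burkholder--Davis--Gundy inequality, see e.g.~\cite[Lemma~1]{GiGo}. We
include a standard direct proof so that the note is self-contained.

\begin{lemma}\label{lem_moment}
Let $\eta\in(0,1]$ and let $Z_1,Z_2,\dots$ be i.i.d.\ centered real random variables. With
$D=\E[|Z_1|^{2+\eta}]$ and $S_n=Z_1+\dots+Z_n$, we have $\E[|S_n/n|^{2+\eta}]\le6D/n^{1+\eta/2}$.
\end{lemma}

\begin{proof}
We may suppose $D<\infty$. The function $f(x)=|x|^{2+\eta}$ satisfies $f''(x)\le6|x|^\eta$, and
Taylor's formula gives $f(x+z)\le f(x)+f'(x)z+3(|x|^\eta+|z|^\eta)z^2$. We take $x=S_k$ and
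$z=Z_{k+1}$, with $0\le k<n$. The linear term is centered, and Jensen's inequality gives
$\E[|S_k|^\eta]\,\E[Z_1^2]\le k^{\eta/2}\E[Z_1^2]^{1+\eta/2}\le k^{\eta/2}D$. Hence
$\E[f(S_{k+1})]-\E[f(S_k)]\le6n^{\eta/2}D$, and we sum over~$k$.
\end{proof}

\subsection{The counterexample}\label{App_example}

\begin{proof}[Proof of Proposition~\ref{prop_example}]
We have $\E[\xi^2]=3$, $E^1_X=-1$ and $E^2_X=0$, which gives the first assertions. Let $l\ge1$ and
$n=K_{l-1}$. The variables $U=\hE^1_n$ and $U'=\hE^{1,\prime}_n$ are independent, they tend to $-1$
in probability as $l\to\infty$, and
$$\Delta_l=\left(\frac{U+U'}2\right)^+-\frac{U^++(U')^+}2.$$
If $U\le0$ and $U'\le0$, then $\Delta_l=0$, so that $\Pb(\Delta_l=0)\to1$. If $U\ge1$ and
$U'\le-1/2$, then $\Delta_l=\max(U',-U)/2\le-1/4$.

Set $m=\E[\xi]+2$. Since $\xi\ge0$, we have $U\ge1$ as soon as one of the first $n$ samples of~$\xi$
exceeds $mn$. Therefore
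$$\Pb(\Delta_l\le-1/4)\ge\Pb(U'\le-1/2)\left(1-(1-\Pb(\xi>mn))^n\right)
\underset{l\to\infty}{\sim}\frac1{m^2\,n\log^2n}.$$
With an independent copy $\widetilde{\Delta}_l$ of $\Delta_l$, we have
$$\V(\Delta_l)=\frac12\E[(\Delta_l-\widetilde{\Delta}_l)^2]
\ge\frac1{16}\Pb(\Delta_l=0)\,\Pb(\Delta_l\le-1/4).$$
Hence there is $c'>0$ such that $K_l\V(\Delta_l)\ge c'/l^2$ for all large~$l$. By the Cauchy--Schwarz
inequality, we get for $L$ large enough
$$\MSE(\IA)\sum_{l=0}^LJ_lK_l\ge\sum_{l=1}^L\frac{\V(\Delta_l)}{J_l}\sum_{l=1}^LJ_lK_l
\ge\left(\sum_{l=1}^L\sqrt{K_l\V(\Delta_l)}\right)^2\ge\frac{c'}2(\log L)^2.\qedhere$$
\end{proof}

\end{document}
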